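# On the complexity of exact sampling via Gibbs samplers with known convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence bound for a Markov chain gives the cost of an approximate draw from its target. We show that, on general state spaces, it can also give the cost of an *exact* draw. The extra ingredients are a rejection sampler, which may be extremely inefficient, a suitable starting point, and access to a transition density. For a two-block Gibbs sampler whose spectral gap is known to be at least $\gamma$, an exact draw takes $O(\gamma^{-1}\log B)$ conditional draws and density evaluations on average. Here $B$ is a known constant that controls the rejection sampler, the starting point and the diagonal of the transition density. For large $B$ and $B^{-1/2}\le\gamma\le 1/40$, this order is optimal among black-box methods, even approximate ones. Under moment, regularity and tail conditions, we also treat arbitrary geometrically ergodic chains on $\mathbb R^d$ with known constants. As applications, we obtain exact samplers for logistic mixed models with known variance components and for smooth, strongly log-concave densities. Given an approximate mode, their expected costs are polynomial in the dimension and the condition number.

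## 1 Introduction

The output of a Markov chain Monte Carlo algorithm follows the target distribution only approximately. Much effort has gone into bounding the error, and lately into understanding how the bounds scale with the size of the data set. Such convergence complexity results are now available for several Gibbs samplers (e.g., Yang and Rosenthal, 2023; Jin and Hobert, 2021; Ascolani and Zanella, 2024).

Davis and Hobert (2020) studied Gibbs samplers for the normal one-way random effects model. They proved that one sampler is trace-class and estimated its spectral gap by simulation. For two others they derived explicit geometric rates. They then observed that all three are "toys": the same posteriors can be sampled exactly, and an iid sample would be preferred. The exact method works because all but one parameter can be integrated out, which is impossible in most realistic models. A good rate is not an obvious substitute. As Jin and Hobert (2021, Remark 4) note, even a rate that tends to zero does not make the output of a Gibbs sampler exact.

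We ask whether exact sampling remains harder than approximate sampling once a convergence rate has been proved. Suppose that the target has a rejection sampler with acceptance probability at least $1/B$. Proposing from a proper prior under a bounded likelihood is one example. Typically $B$ is exponential in the dimension, so this sampler is useless on its own.

Our main result, Theorem 2, combines such a sampler with a Markov chain whose convergence bound is known. It also needs a suitable starting point and one invariant update with an accessible density. It produces an exact draw at an expected cost that, for geometric bounds, depends on $B$ and the other constants only through their logarithms. It requires no monotonicity, reversibility, uniform ergodicity or minorization condition.

For two-block Gibbs samplers, the required inputs are of the two kinds that Davis and Hobert pursued: a bound on the diagonal of the transition density, and a lower bound $\gamma$ on the spectral gap. The cost is then $O(\gamma^{-1}\log B)$. This is the order that the same inputs give for reaching total variation distance $1/4$. We show that it cannot be improved by black-box methods when $B$ is large and $B^{-1/2}\le\gamma\le1/40$. We also show that the cost rises to order $B$ if no bound on the gap is supplied.

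Section 2 contains background. Section 3 reviews earlier work and presents the general result. Section 4 treats two-block Gibbs samplers and the examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Markov Chain Background

Let $\Pi$ be a probability measure on a standard Borel space $\mathsf X$. Let $K$ be a Markov transition kernel (Mtk) with $\Pi K=\Pi$. Write $K^t_x=K^t(x,\cdot)$ and $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The chain is geometrically ergodic if, for some $\rho<1$ and some finite function $M$,

$$d_{\rm TV}(K^t_x,\Pi)\le M(x)\rho^t\qquad\text{for all }x\text{ and }t. \tag{1}$$

A joint density $\pi(x,v)$ defines a two-block Gibbs sampler. Its $x$-marginal chain has transition density

$$k(x,z)=\int\pi(z\mid v)\,\pi(v\mid x)\,dv .$$

The associated operator on $L^2(\Pi)$ is self-adjoint and positive. Let $\lambda_*$ be its norm on mean-zero functions, so that the spectral gap is $1-\lambda_*$. By Liu, Wong and Kong (1994), $\lambda_*$ is the supremum of $\operatorname{Var}\mathrm E[h(v)\mid x]/\operatorname{Var}h(v)$ over $h$. The operator is trace-class when $\int k(x,x)\,dx<\infty$ (Qin, Hobert and Khare, 2019).

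For $\pi(x)>0$, put $h_x(v)=\pi(v\mid x)/\pi(v)=\pi(x\mid v)/\pi(x)$. Then

$$\int h_x(v)^2\,\pi(v)\,dv=\int h_x(v)\,\pi(v\mid x)\,dv=\frac{k(x,x)}{\pi(x)} . \tag{2}$$

The density of $K_x$ with respect to $\Pi$ is $z\mapsto\int h_x(v)\pi(v\mid z)\,dv$. The Jensen and Cauchy–Schwarz inequalities therefore give

$$d_{\rm TV}(K^t_x,\Pi)\le \sqrt{k(x,x)/\pi(x)}\;\lambda_*^{\,t-1}. \tag{3}$$

A *$p$-coin* is a procedure that returns independent Bernoulli($p$) variables, where $p$ may be unknown. We use the following Bernoulli factory.

**Theorem 1** (Huber, 2016). *Let $\zeta\in(0,1)$ be known, and suppose that $2p\le1-\zeta$. A $2p$-coin can be flipped using at most $19/\zeta$ flips of a $p$-coin on average.*

We assume exact real arithmetic and a supply of uniform random variables. Cost is measured by the number of *calls*, meaning the draws and function evaluations that the hypotheses make available. The letter $c$ denotes a positive absolute constant whose value may change from line to line.

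## 3 Exact Draws from a Convergence Bound

### 3.1 Earlier work

Coupling from the past (Propp and Wilson, 1996) was extended to continuous spaces by Murdoch and Green (1998). In its basic form it requires uniform ergodicity (Foss and Tweedie, 1998). Kendall (2004) showed that a dominated version exists for every geometrically ergodic chain, but his construction is not generally implementable.

A second approach uses regeneration (Asmussen, Glynn and Thorisson, 1992; Hobert and Robert, 2004; Lee, Doucet and Łatuszyński, 2014). Flegal and Herbei (2012) combined it with a Bernoulli factory and applied it to a one-way random effects model. The cost of this approach is governed by a minorization constant. Single-step minorization constants are often exponentially small in the dimension, even for rapidly mixing chains (see Qin and Hobert, 2021).

The closest result to ours is due to Göbel, Liu, Manurangsi and Pappik (2024), who build on Jerrum, Valiant and Vazirani (1986). On a *finite* space, they convert rapid mixing into exact sampling. With a small probability $\delta$, their algorithm computes the law of the chain by brute force and corrects the error. We take from them the idea of a rare, expensive correction.

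On a general space that law cannot be computed exactly. Simply substituting a Bernoulli factory does not help. The factory would have slack of order $\delta$, and its cost, of order $1/\delta$ or more, would cancel the rarity of the correction.

Our solution is a coupling with a stationary chain that is almost never simulated. The coupling has $m$ opportunities to succeed. The probability that a correction is needed falls geometrically in $m$, while the cost of the correction grows only linearly.

Two other ingredients have precedents. Murdoch (2000) added independence proposals to a chain to make it uniformly ergodic. Mangoubi and Vishnoi (2022) used smoothing to turn total variation bounds into pointwise bounds.

### 3.2 The main result

We impose three conditions.

* **(A1)** $\Pi(dx)=w(x)G(dx)/Z$, where we can draw from the probability measure $G$ and evaluate $w:\mathsf X\to[0,1]$. We know a constant $B\ge8$ and a point $x_0$ such that $Z\ge1/B$ and $w(x_0)\ge1/B$.

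* **(A2)** We can simulate a $\Pi$-invariant Mtk $S$, each of whose moves is labelled *regular* or *irregular*. From $x$, the probability of a regular move into $dz$ is $s(x,z)w(z)G(dz)$. Here $0\le s\le L$ for a known $L\ge B$, and we can flip an $s(x,z)/L$-coin. A move started from $\Pi$ is irregular with probability at most a known $\varphi\le1/2$.

* **(A3)** We can simulate a $\Pi$-invariant Mtk $K$. We know an integer $t\ge1$ such that $d_{\rm TV}(K^t_x,\Pi)\le L^{-6}$ whenever $w(x)\ge L^{-6}$.

The constant $Z$ need not be known. The kernel $S$ need not mix well; in our applications it consists of Gibbs or Metropolis steps. Define

$$\varepsilon=\varphi+\frac2B\le\frac34,\qquad m=\left\lceil\frac{5\log L}{\log(1/\varepsilon)}\right\rceil .$$

**Theorem 2.** *Under (A1)–(A3), Algorithm 1 below returns a draw whose law is exactly $\Pi$. Its expected number of calls is at most $c\,mt$. This remains true if each operation in (A2) is charged as $t$ calls.*

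The *crude sampler* proposes $z\sim G$ and accepts with probability $w(z)$. It returns a draw from $\Pi$ after at most $B$ trials on average. A *stage* started at $x$ is the following procedure.

1. (Refresh.) With probability $1/B$, return a draw from the crude sampler and end the stage.
2. (Reset.) With probability $r(x)=\min\{1,1/(B^2w(x))\}$, replace $x$ by a draw from $\Pi_r(dz)\propto r(z)\Pi(dz)$. To make this draw, propose $z\sim G$ and accept with probability $\min\{1,B^2w(z)\}$.
3. Apply $t$ steps of $K$ and then one step of $S$. Return the result.

A stage is *successful* if there is no refresh and the $S$-step is regular. Let $P_x$ be the law of the output of a stage. Let $A_x(E)$ be the probability that the stage is successful and ends in $E$, and put $f(x)=1-A_x(\mathsf X)$.

**Proposition 3.** *Assume (A1)–(A3). Then $\Pi P=\Pi$ and $1/B\le f\le\varepsilon$. For all $x,y\in\mathsf X$,*

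$$R_{x,y}=\frac{P_y-A_x}{f(x)}$$

*is a probability measure. It can be sampled exactly with at most $c\,tL^5$ calls on average, even if each operation in (A2) is charged as $t$ calls.*

> **Algorithm 1**
>
> 1. Starting at $X_0=x_0$, run $m$ stages to obtain $X_1,\dots,X_m$.
> 2. If at least one stage was successful, return $X_m$.
> 3. Otherwise, draw $Y_0\sim\Pi$ with the crude sampler. Draw $Y_i\sim R_{X_{i-1},Y_{i-1}}$ for $i=1,\dots,m$, and return $Y_m$.

Proposition 3 and Theorem 2 are proved in Appendix A.

### 3.3 Chains on Euclidean space

On $\mathbb R^d$, a short Metropolis step can serve as $S$. The chain $K$ then needs no special structure.

**Corollary 4.** *Let $\mathsf X=\mathbb R^d$. Assume (A1) with $B\ge d$, where $G$ has a Lebesgue density $g$ that we can evaluate. Suppose that the density $\pi$ of $\Pi$ satisfies*

$$\int\|x\|\,\pi(x)\,dx\le B,\qquad\int|\pi(x+h)-\pi(x)|\,dx\le B\|h\|\quad\text{for all }h.$$

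*Let $K$ be any $\Pi$-invariant Mtk that we can simulate. Suppose that (1) holds with a known $\rho$, and with $M(x)\le(B/w(x))^a$ for a known $a\ge1$. Then an exact draw from $\Pi$ can be made with at most $c\,a\,d^2(\log B)^2/(1-\rho)$ calls on average.*

The condition on $M$ asks that the tails of $G$ exceed those of $\Pi$ by a small power of $M$. The corollary allows, for example, multi-block and Metropolis-within-Gibbs samplers whose transition densities are intractable. Its proof is in Appendix B.

## 4 Two-Block Gibbs Samplers

### 4.1 The cost of an exact draw

Suppose that $G$ has a positive density $g$, so that the $x$-marginal of $\pi(x,v)$ is $wg/Z$. In this subsection, a call is a draw from $g$, $\pi(v\mid x)$ or $\pi(x\mid v)$, or an evaluation of $w$, $g$ or $\pi(x\mid v)$.

**Theorem 5.** *Assume (A1). Suppose that $1-\lambda_*\ge\gamma$ for a known $\gamma>0$, and that*

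$$k(x,x)\le B\,\pi(x)/w(x)^2\qquad\text{whenever }w(x)>0. \tag{4}$$

*Then an exact draw from $\pi(x,v)$ can be made with at most $c\,\gamma^{-1}\log B$ calls on average.*

Since $g=Z\pi/w\le\pi/w^2$, condition (4) holds whenever $k(x,x)\le Bg(x)$. Bounding the diagonal by an explicit integrable function is the usual way to prove that a chain is trace-class, as in Appendix A of Davis and Hobert (2020). The constants in such proofs tend to be very large, but only their logarithms matter here.

Theorem 5 is proved in Appendix B. The next result, proved in Appendix C, shows that its order is optimal and that the gap bound must be known.

**Proposition 6.** *Let $B$ exceed a suitable absolute constant. Consider algorithms that are given $B$ and $x_0$, and that access the problem only through the calls above. Call an algorithm valid for a problem if its output is within total variation distance $1/4$ of $\Pi$.*

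1. *Let $B^{-1/2}\le\gamma\le1/40$. If an algorithm is valid for every problem satisfying the hypotheses of Theorem 5 with these $B$ and $\gamma$, then on one of them it makes at least $c\,\gamma^{-1}\log B$ calls on average.*
2. *If an algorithm is valid for these problems for all $\gamma>0$ simultaneously, then it makes at least $cB$ calls on average on one that has $\lambda_*=0$.*

### 4.2 Two examples

Consider the logistic mixed model

$$\Pr(y_i=1\mid\beta)=\frac{1}{1+e^{-\mathbf x_i^T\beta}},\quad i=1,\dots,n,\qquad\beta\sim\mathrm N_d(0,\Sigma),$$

with conditionally independent responses. The vector $\beta$ holds all the fixed and random effects, and $\Sigma$ is known. The design matrix $\mathbf X$ is arbitrary, so the factors may be crossed and unbalanced. After a linear change of variables we may take $\Sigma=I$. The posterior density is then proportional to $e^{-U}$, where

$$I\preceq\nabla^2U\preceq\kappa I \tag{5}$$

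with $\kappa=1+\|\mathbf X\|_{\rm op}^2/4$.

In the Gibbs sampler of Polson, Scott and Windle (2013), the latent variables $v_i\sim\mathrm{PG}(1,\mathbf x_i^T\beta)$ are independent given $\beta$. Given $v$, the vector $\beta$ is normal with precision matrix $I+\mathbf X^T\operatorname{diag}(v)\mathbf X$.

**Proposition 7.** *Suppose that we are given $x_0$ with $\|\nabla U(x_0)\|\le1$. For every design and every data set, an exact draw from this posterior can be made with at most $c\,\kappa d\log(2\kappa)$ calls, in the sense of Section 4.1, on average.*

The second example needs no latent variables.

**Proposition 8.** *Let $U\in C^2(\mathbb R^d)$ satisfy (5) for a known $\kappa$. Suppose that we are given $x_0$ with $\|\nabla U(x_0)\|\le1$. An exact draw from the density proportional to $e^{-U}$ can be made with at most $c\,\kappa d^2\log(2\kappa d)$ evaluations of $U$ on average.*

Both results are proved in Appendix D. What is new in them is exactness. Polynomial bounds for approximate sampling with the chains we use were obtained by Lee and Zhang (2024) and by Andrieu, Lee, Power and Wang (2024).

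## 5 Discussion

Under the hypotheses of Theorem 5, a Gibbs sampler with a proved spectral gap shares the defining feature of the toys of Davis and Hobert: iid draws from its target are available. Each draw costs the same order as the usual burn-in bound.

These are complexity results, and the constants are large. With probability at least $1-4m/B$, Algorithm 1 simply runs $K$ and $S$. Its rare branches are very slow, so the running time may have a large variance, and aborting long runs destroys exactness. Also, $\log B$ is typically at least proportional to the dimension of $x$. A dimension-free gap therefore need not give a dimension-free cost. Finally, Proposition 7 assumes known variance components. Extending it to unknown variances by this method would require an explicit convergence bound for a sampler of that posterior.

## Appendix

### A Proofs of Proposition 3 and Theorem 2

The argument has three parts. We first show that the reset makes convergence uniform in the starting point. We then use the bounded density in (A2) to compare $P_y$ with $A_x$ pointwise. Finally, we identify the output of Algorithm 1 with the last state of a stationary chain.

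*Proof of Proposition 3.* Let $T$ be the Mtk of the reset, and write $\Pi r=\int r\,d\Pi$. Then

$$\Pi T(dz)=(1-r(z))\,\Pi(dz)+(\Pi r)\,\Pi_r(dz)=\Pi(dz).$$

Put $H=TK^t$. The Mtk of a stage is $P=B^{-1}\Pi+(1-B^{-1})HS$, so $\Pi P=\Pi$.

Since $rw=B^{-2}\min\{1,B^2w\}$, the stated rejection sampler for $\Pi_r$ is correct. Its acceptance probability is at least $Z\ge1/B$. Hence

$$\Pi_r(w<L^{-6})\le B\cdot B^2L^{-6}\le L^{-3}.$$

A point $x$ can avoid being reset only if $w(x)>B^{-2}\ge L^{-6}$. Together with (A3), this gives

$$d_{\rm TV}(H_x,\Pi)\le L^{-6}+L^{-3}\le2L^{-3}\le1/B\qquad\text{for every }x. \tag{6}$$

The same bound holds for $P_x$. A stage fails only through a refresh or an irregular move. So (6) and (A2) give $1/B\le f(x)\le 1/B+\varphi+1/B=\varepsilon$.

Next, define

$$p_x(z)=(1-B^{-1})\,Z\int H(x,du)\,\frac{s(u,z)}{L},$$

so that $A_x(dz)=Lp_x(z)\Pi(dz)$. Since $s/L$ takes values in $[0,1]$, (6) implies that, for all $x,y,z$,

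$$|p_x(z)-p_y(z)|\le4L^{-3}\le\frac1{2BL}. \tag{7}$$

Let $I_y(E)$ be the probability that a stage from $y$ has no refresh, has an irregular $S$-step, and ends in $E$. Then $P_y=B^{-1}\Pi+A_y+I_y$, and therefore

$$(P_y-A_x)(dz)=L\Delta(z)\,\Pi(dz)+I_y(dz),\qquad\Delta(z)=\frac1{BL}+p_y(z)-p_x(z). \tag{8}$$

By (7), $\Delta\ge1/(2BL)$. Thus $P_y-A_x$ is a nonnegative measure. Its mass is $f(x)$, so $R_{x,y}$ is a probability measure.

It remains to sample from $R_{x,y}$. A $p_x(z)$-coin is the product of three independent coins:

* a $(1-B^{-1})$-coin;
* the acceptance indicator of one trial of the crude sampler;
* an $s(u,z)/L$-coin, with a fresh draw $u\sim H_x$.

Each flip costs at most $c(t+B)$ calls on average. By choosing uniformly among four coins, the last of which always returns zero, we can flip a coin with probability

$$q=\frac14\Big[\Big(1-\frac1{BL}\Big)+\big(1-p_y(z)\big)+p_x(z)+0\Big]=\frac{2-\Delta(z)}4 .$$

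Now $2q=1-\Delta(z)/2\le1-1/(4BL)$. Applying Theorem 1 and reversing the outcome yields a $\Delta(z)/2$-coin. It uses at most $76BL$ flips of the $q$-coin on average.

Repeat the following round until a point is accepted.

* With probability $1/2$, draw $z\sim\Pi$ with the crude sampler, and accept it with probability $\Delta(z)/2$.
* Otherwise, run a stage from $y$. If it has no refresh and its $S$-step is irregular, accept its output with probability $1/(2L)$.

By (8), one round accepts a point of $E$ with probability $(P_y-A_x)(E)/(4L)$. So the accepted point has law $R_{x,y}$, and the mean number of rounds is $4L/f(x)\le4BL$. By Wald's identity, applied to the flips and then to the rounds, the expected cost is at most $cB^2L^2(t+B)\le c\,tL^5$. ∎

*Proof of Theorem 2.* Let $\tau$ be the index of the first successful stage, with $\tau=\infty$ if there is none. We define $Y_0,\dots,Y_m$ on every outcome, whether or not the algorithm generates them.

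Let $Y_0\sim\Pi$ be independent of the stages. For $1\le i<\tau$, draw $Y_i\sim R_{X_{i-1},Y_{i-1}}$ with fresh randomness. For $i\ge\tau$, set $Y_i=X_i$. Let $\mathcal F_i$ be generated by the first $i$ stages and by $Y_0,\dots,Y_i$.

On $\{\tau<i\}$ we have $Y_{i-1}=X_{i-1}$ and $Y_i=X_i$. So the conditional law of $Y_i$ given $\mathcal F_{i-1}$ is $P_{Y_{i-1}}$. On $\{\tau\ge i\}$, we split according to whether stage $i$ succeeds. The conditional law is then

$$A_{X_{i-1}}+f(X_{i-1})\,R_{X_{i-1},Y_{i-1}}=P_{Y_{i-1}} .$$

Since $\Pi P=\Pi$, it follows that $Y_m\sim\Pi$.

The stages never use the $Y_i$. Generating the $Y_i$ after all $m$ stages therefore leaves the joint law unchanged. If $\tau\le m$, then $Y_m=X_m$, and they need not be generated at all. Thus Algorithm 1 returns $Y_m$, and it is exact.

We now bound the cost. A refresh or a reset takes at most $2B$ calls on average. A refresh has probability $1/B$. For the resets, note that $r(x_0)\le1/B$ and

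$$\Pi r=Z^{-1}\int\min\{w,B^{-2}\}\,dG\le1/B.$$

By (6), $\mathrm E\,r(X_i)\le2/B$ for $i\ge1$. So the $m$ stages cost at most $c\,mt$ calls on average.

The last step of the algorithm is reached with probability at most $\varepsilon^m\le L^{-5}$. By Proposition 3, its conditional expected cost is at most $2B+c\,mtL^5$. Its contribution is therefore at most $c\,mt$ as well. ∎

### B Proofs of Corollary 4 and Theorem 5

In each case we construct $S$ and then choose $t$.

*Proof of Corollary 4.* Let $S$ be a Metropolis step whose increment $h$ is uniform on the centered cube of side $B^{-2}$. Call a move to $z$ regular if it is accepted and $(wg)(z)\ge B^{-5d}$. For such a $z$ in the cube around $x$,

$$s(x,z)=\frac{B^{2d}}{\max\{(wg)(x),(wg)(z)\}}\le B^{7d}=:L .$$

Otherwise $s(x,z)=0$. This function can be evaluated.

At stationarity, the rejection probability is

$$\tfrac12\,\mathrm E\int|\pi(x+h)-\pi(x)|\,dx\le\frac{\sqrt d}{4B}\le\frac14 .$$

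The ball of radius $8B$ has $\Pi$-measure at least $7/8$ and volume at most $(16B)^d\le B^{3d}$. Since $\pi\le Bwg$,

$$\Pi(wg<B^{-5d})\le\tfrac18+B^{1-2d}\le\tfrac14 .$$

So (A2) holds with $\varphi=1/2$, and $m\le c\,d\log B$.

On $\{w\ge L^{-6}\}$ we have $M\le L^{7a}$. Hence (A3) holds with $t=\lceil13a\log L/(1-\rho)\rceil$. Theorem 2 now gives the result. ∎

*Proof of Theorem 5.* Let $K$ and $S$ both be the $x$-marginal Gibbs kernel, and put $L=B^7$. Call a move $x\to v\to z$ regular if $\pi(z\mid v)\le L(wg)(z)$. Then

$$s(x,z)=\int\frac{\pi(z\mid v)}{(wg)(z)}\,1\{\pi(z\mid v)\le L(wg)(z)\}\;\pi(v\mid x)\,dv\le L,$$

with $s(x,z)=0$ when $w(z)=0$. One draw of $v$ and three evaluations provide an $s(x,z)/L$-coin.

At stationarity, $(z,v)$ has density $\pi(z,v)$, and the move is irregular exactly when $h_z(v)>LZ$. By (A1), $\Pi(w<B^{-2})\le1/B$. If $w(z)\ge B^{-2}$, then (2) and (4) give $\mathrm E[h_z(v)\mid z]\le B^5$. By Markov's inequality, the probability of an irregular move is at most

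$$\frac1B+\frac{B^5}{LZ}\le\frac2B .$$

So (A2) holds with $\varepsilon=4/B\le B^{-1/3}$, and $m\le105$.

If $w(x)\ge L^{-6}$, then (3) and (4) give

$$d_{\rm TV}(K^t_x,\Pi)\le B^{1/2}L^6e^{-\gamma(t-1)}.$$

Hence (A3) holds with $t=1+\lceil85\gamma^{-1}\log B\rceil$. Theorem 2 provides an exact draw of $x$, and one more call provides $v$. ∎

### C Proof of Proposition 6

We hide a short birth-and-death chain inside a large set of labels. An algorithm can then find new states only by guessing labels or by running the chain.

Take vertices $0,\dots,D$, where $1\le D\le\log_2B$. Set $w(i)=2^{i-D}$ and $\pi(i)\propto w(i)$. The latent symbols are $e_1,\dots,e_D$ and $o_0,\dots,o_D$. Fix $b\in(0,1/3)$. Given vertex $i$, the latent variable equals

* $e_{i+1}$ with probability $2b$, if $i<D$;
* $e_i$ with probability $b$, if $i>0$;
* $o_i$ otherwise.

Given $e_i$, the vertex is uniform on $\{i-1,i\}$. Given $o_i$, it is $i$. So the marginal chain moves up with probability $b$ and down with probability $b/2$, and holds when such a move is unavailable. Its nontrivial eigenvalues are

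$$1-\tfrac32b+\sqrt2\,b\cos\frac{j\pi}{D+1},\qquad j=1,\dots,D.$$

Its gap is therefore at least $b/12$.

Let both sample spaces be $\{1,\dots,N\}$, where $N=\lfloor B/2\rfloor$, and let $g$ be uniform. Give vertex $0$ the label $x_0=1$. Assign the remaining vertices, and separately the latent symbols, distinct labels uniformly at random. Unused vertex labels have $w=0$, and conditioning on an unused label returns a fixed null answer. Condition (A1) holds. So does (4), because $k(i,i)\le1\le2\pi(i)/w(i)$.

Call a label *revealed* if it is $x_0$ or has been returned by a conditional draw. A *guess* is an unrevealed label that is drawn from $g$, used as an argument, or output. A guess *hits* if the label is in use. Until the first hit, the unrevealed labels in use are uniformly distributed among the labels not yet seen. Thus, for $n\le N/4$, a run of at most $n$ calls contains a hit with probability at most

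$$\frac{(2n+1)(2D+1)}{N-2n-2}. \tag{9}$$

*Part 1.* Take $D=\lfloor\log_2B\rfloor$, $b=12\gamma$ and $n=\lfloor(D-2)/(10b)\rfloor$. Suppose that the expected cost is at most $n/10$ for every labelling. Then the algorithm stops within $n$ calls with probability at least $9/10$. Since $\gamma\ge B^{-1/2}$, the bound (9) tends to zero as $B\to\infty$.

Without a hit, the algorithm can output one of the top three vertices only after at least $D-2$ calls in which a draw at some vertex $i$ returned $e_{i+1}$. Among the first $n$ calls, the expected number of these is at most $2bn\le(D-2)/5$. So, averaged over labellings, the output is one of the top three vertices with probability at most $1/10+1/5+o(1)$.

These vertices have $\Pi$-measure at least $7/8$, so validity requires probability at least $5/8$. This is a contradiction. Hence some labelling has expected cost above $n/10\ge c\,\gamma^{-1}\log B$.

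*Part 2.* Take $D=1$ and $b=1/B$. Form a second problem by deleting vertex $1$, so that $e_1$ always leads back to $0$. The second problem satisfies (A1) and (4), and has $\lambda_*=0$.

Runs on the two problems can be coupled to agree until a guess hits or a draw returns $e_1$. By (9), this happens within $n$ calls with probability $O(n/B)$.

Suppose that the expected cost on the second problem is at most $n/10$ for every labelling. On that problem, the algorithm outputs $x_0$ within $n$ calls with probability at least $3/4-1/10$. On the first problem, validity limits the probability of outputting $x_0$ to $1/3+1/4$. The difference is $1/15$, so $n\ge cB$. ∎

### D Proofs of Propositions 7 and 8

Both proofs use the same crude sampler. Translate so that $x_0=0$, and normalize so that $U(0)=0$. By (5) and $\|\nabla U(0)\|\le1$,

$$\|x\|^2/4-1\le U(x)\le1/2+\kappa\|x\|^2 .$$

Take $G=\mathrm N(0,4I)$ and $w(x)=\exp\{\|x\|^2/8-U(x)-1\}$. Then $wg\propto e^{-U}$, $w(0)=1/e$, and $w(x)\le e^{-\|x\|^2/8}$. Also $Z\ge e^{-3/2}(1+8\kappa)^{-d/2}$. So (A1) holds for any $B\ge8(9\kappa)^{d/2}$. Moreover,

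$$\pi(x)\ge(wg)(x)\ge(8\pi)^{-d/2}\,w(x)^2. \tag{10}$$

*Proof of Proposition 7.* The $\mathrm{PG}(1,u)$ density is $\cosh(u/2)e^{-u^2v/2}$ times a density that is free of $u$. Differentiating the logarithm of its normalizing constant twice gives

$$\mathrm E\,v=\frac{\tanh(u/2)}{2u}\le\frac14,\qquad\mathrm E\,v-u^2\operatorname{Var}v=\frac1{4\cosh^2(u/2)}\ge0. \tag{11}$$

We first check (4). The determinant of $I+\mathbf X^T\operatorname{diag}(v)\mathbf X$ is affine in each $v_i$. By independence and (11), its conditional mean given $\beta$ is at most $\det(I+\mathbf X^T\mathbf X/4)\le\kappa^d$. Bounding the normal density by its maximum and applying Jensen's inequality, we get $k(\beta,\beta)\le(\kappa/2\pi)^{d/2}$. By (10), condition (4) holds with $B=8(9\kappa)^{d/2}$.

We next bound the gap. For bounded $h$, let $F(\beta)=\mathrm E[h(v)\mid\beta]$, and put $u_i=\mathbf x_i^T\beta$. For a unit vector $e$,

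$$e^T\nabla F(\beta)=-\operatorname{Cov}\Big(h(v),\ \sum_iu_iv_i\,\mathbf x_i^Te\ \Big|\ \beta\Big).$$

Cauchy–Schwarz and (11) give $\|\nabla F\|^2\le(\kappa-1)\operatorname{Var}(h\mid\beta)$. Because $\nabla^2U\succeq I$, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}F\le\mathrm E\|\nabla F\|^2$. Hence

$$\operatorname{Var}F\le(\kappa-1)(\operatorname{Var}h-\operatorname{Var}F).$$

Bounded functions are dense in $L^2$, so $\lambda_*\le1-1/\kappa$. Apply Theorem 5 with $\gamma=1/\kappa$. ∎

*Proof of Proposition 8.* Put $B=8(9\kappa d)^{d/2}$. Let $K$ be the random walk Metropolis kernel with $\mathrm N(0,I/(\kappa d))$ increments. Andrieu, Lee, Power and Wang (2024) show that, under (5), this kernel is positive and has spectral gap at least $\gamma=10^{-5}/(\kappa d)$.

Let $\ell(x,z)$ be the density of accepted moves, and let $\alpha(x)=\int\ell(x,z)\,dz$. We have

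$$U(x+h)-U(x)\le\nabla U(x)^Th+\kappa\|h\|^2/2.$$

Given $\|h\|$, the linear term is nonpositive with probability at least $1/2$. Jensen's inequality then gives $\alpha(x)\ge e^{-1/2}/2>0.3$.

The proposal density is at most $(\kappa d/2\pi)^{d/2}$. By (10),

$$\frac{\ell(x,z)}{\pi(z)}\le\frac{B}{w(x)^2},\qquad\frac{\ell(x,z)}{(wg)(z)}\le\frac{B}{w(z)^2}. \tag{12}$$

The first accepted state of a chain started at $x$ thus has $\Pi$-density at most $4B/w(x)^2$. Conditioning on the time of that acceptance gives

$$d_{\rm TV}(K_x^{2n},\Pi)\le0.7^n+\frac{\sqrt B}{w(x)}(1-\gamma)^n. \tag{13}$$

Let $j=\lceil3\log B\rceil$ and $S=K^j$. Call an $S$-move to $z$ regular if at least one proposal was accepted and $w(z)\ge B^{-2}$. At stationarity, a move is irregular with probability at most $0.7^j+1/B\le2/B$. Splitting on the time of the last acceptance, we find that

$$s(x,z)=1\{w(z)\ge B^{-2}\}\sum_{i=1}^j(1-\alpha(z))^{j-i}\int K^{i-1}(x,du)\,\frac{\ell(u,z)}{(wg)(z)} .$$

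By (12), $s\le L:=jB^5$. When $w(z)\ge B^{-2}$, an $s(x,z)/L$-coin is obtained as follows.

1. Choose $i$ uniformly from $\{1,\dots,j\}$, and draw $u\sim K_x^{i-1}$.
2. Flip a coin with the computable probability $\ell(u,z)/(B^5(wg)(z))$.
3. Return one if that coin shows one and $j-i$ independent proposals from $z$ are all rejected.

Each operation in (A2) takes at most $cj$ evaluations of $U$.

We have $\varepsilon=4/B$ and $\log L\le c\log B$, so $m\le c$. By (13), condition (A3) holds for some $t$ with $j\le t\le c\,\kappa d\log B$. Since $\log B\le c\,d\log(2\kappa d)$, Theorem 2 completes the proof. ∎
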